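\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\word}[1]{\mathbf{#1}}
\newcommand{\ew}{\varnothing}
\newcommand{\proj}[1]{|_{\word{#1}}}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3.2mu\sqcup}}
\newcommand{\shsq}{^{\sh 2}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A short proof of the verification theorem for signature hedging with frictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the verification theorem of Abi Jaber, Hainaut and Motte for mean-quadratic variation hedging of signature payoffs in a Bachelier market with temporary and permanent impact. The solution of the tensor Riccati equation is used only as a multiplier: we integrate it by parts against finitely many signature coordinates and take one limit. This gives an exact formula for the criterion, from which optimality is read off. As in the original proof, we assume a Riccati solution with convergent and integrable signature series, a martingale condition, and an admissible solution of the feedback equation. The assumptions include termwise integrability of the time derivative, which the original proof uses implicitly. Trading speeds need only be square integrable.
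\end{abstract}

\noindent\textsc{Keywords:} path-signatures, market impact, verification theorem, Riccati equations.

\section{Introduction}

A trader whose orders move the price must weigh the cost of following an option's delta against the risk of departing from it. \citet{almgren2016} study this trade-off for European options, and \citet{bank2017} for general claims under temporary impact. Permanent impact makes the payoff itself depend on the hedge, and the problem is then in general not linear-quadratic.

\citet{AHM} treat both kinds of impact for payoffs that are linear in the signature of the price. Their main result is a verification theorem:\footnote{Theorem 5.9 of the 2025 version, whose numbering and definitions we follow. It is Theorem 5.3 of the later revision.} a suitably convergent solution $\psi$ of a Riccati equation on the extended tensor algebra determines the value and an optimal feedback. Their proof is the only one we know. It first derives the frictionless pricing equation, word by word, from the expected signature, and reformulates the objective. It then builds a candidate value process from $\psi$ and decomposes it with the It\^o calculus for infinite signature series of \citet{AGH}. Finally, it identifies this process with the conditional value through the martingale optimality principle.

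Our starting point is that no value process is needed. The tensor $\psi$ vanishes at maturity, and the signature is trivial at time zero. If we truncate $\psi$ and integrate it by parts against the signature, the boundary terms therefore reduce to the single number $-\psi_0^\ew$, whatever the truncation order. The Riccati equation says that the limiting drift is the running gain plus a square. This has two benefits.
\begin{itemize}
\item \textbf{An elementary proof.} Stochastic differentials are taken of finite sums only. We never sum the series of $\psi$ itself, and we use no conditional value, expected signature or moment bound for signatures. No result on signatures is imported: the two identities we need are proved in Lemma~\ref{lem:sig}.
\item \textbf{An exact formula for the criterion.} Consider any square-integrable speed along which the summability and martingale conditions hold. Its criterion falls short of the candidate value by a multiple of its mean squared distance to the feedback, see Theorem~\ref{thm:main}. The verification theorem follows, and under its assumptions the feedback equation is also necessary for optimality.
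\end{itemize}
One of the summability conditions concerns the time derivative of $\psi$. It is not printed in \citet{AHM}, but given the others it is equivalent to the It\^o formula over $[0,T]$ that they apply to $\psi$, see Remark~\ref{rem:class}.

The Riccati equation, the feedback and the square that we complete are due to \citet{AHM}. Modifying a Lagrangian by a total derivative goes back to \citet{caratheodory1935}. Truncation followed by dominated convergence is also how \citet{AGH} and \citet[Lemma 2.2]{BBRRT} obtain their It\^o formulas, and the latter deduce a verification result for backward equations driven by Brownian motion. For a Brownian motion with controlled drift, \citet{AAS} take another route, through the Bou\'e--Dupuis formula and local expansions. They point out that global convergence cannot be expected in general. We make no claim about the existence of $\psi$.

Section~\ref{sec:model} describes the market, Section~\ref{sec:sig} sets up signatures, and Section~\ref{sec:hedging} states and proves the theorem.

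\section{Bachelier market with price impact}\label{sec:model}

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. Fix $T,\eta,\lambda>0$, $\sigma,\nu\ge0$ and $\mu,S_0,X_0,V_0\in\R$. A trading speed is an element of $\mathcal L^2$, the set of progressively measurable $\theta$ with $\E\int_0^T\theta_t^2\,dt<\infty$. The inventory and the price are
\[
X^\theta_t=X_0+\int_0^t\theta_s\,ds,\qquad P^\theta_t=S_0+\mu t+\sigma W_t+\nu(X^\theta_t-X_0),
\]
and orders are executed at $P_t^\theta+\eta\theta_t$. We drop the superscript when $\theta$ is fixed.

The admissible set $\mathcal A$ may be any subset of $\mathcal L^2$. In \citet{AHM} it consists of the speeds with $\E\int_0^T|\theta_t|^p\,dt<\infty$, for an exponent $p\ge2$ that depends on the payoff and on $\nu$.

\section{Background on signatures}\label{sec:sig}

\subsection{Tensors and signatures}

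A tensor $\ell\in T((\R^3))$ is a formal series $\sum_{\word v}\ell^{\word v}\word v$ over words in the letters $\word1,\word2,\word3$, including the empty word $\ew$. It is \emph{finite} if only finitely many coefficients are nonzero. Write $\ell^k$ for its part on words of length $k$, and $\ell^{\le n}=\sum_{k\le n}\ell^k$. The projection along a word $\word w$ is given by $(\ell\proj w)^{\word v}=\ell^{\word{vw}}$. The shuffle product is the bilinear product with unit $\ew$ such that
\[
\word{vi}\sh\word{wj}=(\word v\sh\word{wj})\word i+(\word{vi}\sh\word w)\word j
\]
for words $\word v,\word w$ and letters $\word i,\word j$.

The signature $\Z=\Z^\theta$ of $Z_t=(t,P_t,X_t)$ is defined by $\Z^\ew=1$ and the Stratonovich integrals $\Z_t^{\word{vi}}=\int_0^t\Z_s^{\word v}\circ dZ^i_s$. For finite $\ell$, put $\langle\ell,\Z_t\rangle=\sum_{\word v}\ell^{\word v}\Z_t^{\word v}$. For general $\ell$, put
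\[
\|\ell\|_t=\sum_{k\ge0}|\langle\ell^k,\Z_t\rangle|,\qquad\text{and}\qquad
\langle\ell,\Z_t\rangle=\sum_{k\ge0}\langle\ell^k,\Z_t\rangle\quad\text{when }\|\ell\|_t<\infty.
\]
A path of tensors $(\ell_t)_{t\le T}$ is $C^1$ if each coefficient is. For such a path and $u\in\R$, set
\[
L\ell_t=\ell_t\proj1+\tfrac{\sigma^2}{2}\ell_t\proj{22},\qquad
D^u\ell_t=\dot\ell_t+L\ell_t+(\mu+\nu u)\,\ell_t\proj2+u\,\ell_t\proj3 .
\]
The next two identities are standard; for the second, see \citet{gaines1994} and \citet{CST}.

\begin{lem}\label{lem:sig}
If $(\ell_t)$ is a $C^1$ path supported on a fixed finite set of words, then
\begin{equation}\label{eq:parts}
d\langle\ell_t,\Z_t\rangle=\langle D^{\theta_t}\ell_t,\Z_t\rangle\,dt+\sigma\langle\ell_t\proj2,\Z_t\rangle\,dW_t .
\end{equation}
Moreover, almost surely, for all $t$ and all tensors $\ell$ with $\|\ell\|_t<\infty$,
\begin{equation}\label{eq:square}
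\langle\ell\shsq,\Z_t\rangle=\langle\ell,\Z_t\rangle^2 .
\end{equation}
\end{lem}

\begin{proof}
We have $d\Z^{\word{vi}}=\Z^{\word v}dZ^i+\frac12d[\Z^{\word v},Z^i]$. Only $Z^2=P$ has a martingale part, so the last term is $\frac{\sigma^2}2\Z^{\word w}dt$ if $\word{vi}=\word{w22}$, and zero otherwise. This is \eqref{eq:parts} for a single constant word. The product rule and linearity give the general case.

By the Stratonovich product rule, $d(\Z^{\word{vi}}\Z^{\word{wj}})=\Z^{\word v}\Z^{\word{wj}}\circ dZ^i+\Z^{\word{vi}}\Z^{\word w}\circ dZ^j$. Induction on the total length gives $\Z^{\word v}\Z^{\word w}=\langle\word v\sh\word w,\Z\rangle$. The left side of \eqref{eq:square} is thus the Cauchy product of the absolutely convergent series $\sum_k\langle\ell^k,\Z_t\rangle$ with itself.
\end{proof}

\subsection{Convergence conditions}

\begin{defn}\label{def:sum}
A $C^1$ path $(\ell_t)$ is \emph{summable along} $\theta$ if:
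\begin{itemize}
\item[(a)] for each $t$, $\|\dot\ell_t\|_t+\|\ell_t\proj2\|_t+\|\ell_t\proj3\|_t<\infty$ almost surely;
\item[(b)] almost surely,
\[
\int_0^T\Big(\|\ell_t\proj1\|_t+\|\sigma^2\ell_t\proj{22}\|_t+|\mu+\nu\theta_t|\,\|\ell_t\proj2\|_t+|\theta_t|\,\|\ell_t\proj3\|_t+\sigma^2\|\ell_t\proj2\|_t^2\Big)dt<\infty;
\]
\item[(c)] $\int_0^T\langle\dot\ell_t,\Z_t\rangle\,dt$ exists almost surely and is the limit in probability of $\int_0^T\langle\dot\ell^{\le n}_t,\Z_t\rangle\,dt$.
\end{itemize}
\end{defn}

Conditions (a) and (b) are part of the definition of the class $\mathcal I'(\hat\Z^\theta)$ in \citet{AHM}, where first-order terms are understood to be integrated against the variation of the drift, as in \citet{AGH}. Condition (c) holds by dominated convergence as soon as $\int_0^T\|\dot\ell_t\|_t\,dt<\infty$ almost surely.

\section{Optimal hedging with market impact}\label{sec:hedging}

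\subsection{The mean-quadratic variation problem}

The trader is short the payoff $\langle\xi,\Z_T^\theta\rangle$, where $\xi$ is a finite tensor in the letters $\word1,\word2$. The option is marked at its frictionless price $\langle\xi_t,\Z^\theta_t\rangle$, where
\begin{equation}\label{eq:xi}
\xi_t=e^{(T-t)L}\xi,\qquad\text{so that}\qquad \dot\xi_t+L\xi_t=0,\quad \xi_t\proj3=0 .
\end{equation}
The exponential is a finite sum because $L$ shortens words.\footnote{\citet{AHM} write $\xi_t=\xi|_{\exp_\otimes((T-t)a)}$ with $a=\word1+\frac{\sigma^2}2\word{22}$, the projection being extended linearly in its subscript. This is the same tensor: $\ell\proj{vw}=(\ell\proj w)\proj v$ gives $\xi|_{a^{\otimes k}}=L^k\xi$. Their $\tilde\xi_t$ is our $\xi_t\proj2$.} The profit and loss and the criterion to be maximized over $\mathcal A$ are
\begin{gather*}
R_t^\theta=V_0-X_0S_0+X_t^\theta P_t^\theta-\int_0^t(P_s^\theta+\eta\theta_s)\theta_s\,ds-\langle\xi_t,\Z_t^\theta\rangle,\\
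J(\theta)=\E\Big(R_T^\theta-\frac\lambda2[R^\theta,R^\theta]_T\Big).
\end{gather*}

\subsection{Verification result}

For a $C^1$ path $\psi$ in $T((\R^3))$, define the hedging gap and the feedback by
\[
y_t=\word3+X_0\ew-\xi_t\proj2,\qquad g_t=\frac1{2\eta}\big(\nu y_t-\nu\psi_t\proj2-\psi_t\proj3\big).
\]
In this notation, the Riccati equation of \citet{AHM} reads
\begin{equation}\label{eq:riccati}
\dot\psi_t=-L\psi_t-\frac{\lambda\sigma^2}2y_t\shsq+\eta\,g_t\shsq+\mu(y_t-\psi_t\proj2),\qquad\psi_T=0 .
\end{equation}

\begin{thm}\label{thm:main}
Let $\psi$ solve \eqref{eq:riccati}.
\begin{itemize}
\item[(i)] Let $\theta\in\mathcal L^2$. Assume that $\psi$ is summable along $\theta$ and that
\begin{equation}\label{eq:mart}
\E\int_0^T\langle\psi_t\proj2,\Z_t^\theta\rangle^2\,dt<\infty .
\end{equation}
Then $J(\theta)$ is well defined in $[-\infty,\infty)$, and
\begin{equation}\label{eq:loss}
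J(\theta)=V_0-\xi_0^\ew-\psi_0^\ew-\eta\,\E\int_0^T\big(\theta_t-\langle g_t,\Z_t^\theta\rangle\big)^2dt .
\end{equation}
\item[(ii)] Assume that the hypotheses of (i) hold for every $\theta\in\mathcal A$, and that some $\theta^*\in\mathcal A$ satisfies, $dt\otimes d\mathbb P$-almost everywhere,
\begin{equation}\label{eq:feedback}
\theta_t^*=\langle g_t,\Z_t^{\theta^*}\rangle=\frac1{2\eta}\Big[\nu\big(X_t^{\theta^*}-\langle\xi_t\proj2,\Z_t^{\theta^*}\rangle\big)-\langle\nu\psi_t\proj2+\psi_t\proj3,\Z_t^{\theta^*}\rangle\Big].
\end{equation}
Then
\[
\sup_{\theta\in\mathcal A}J(\theta)=J(\theta^*)=V_0-\xi_0^\ew-\psi_0^\ew,
\]
and the maximizers are exactly the solutions of \eqref{eq:feedback} in $\mathcal A$.
\end{itemize}
\end{thm}

\begin{proof}
Part (ii) is immediate from \eqref{eq:loss}, so we prove (i).

\smallskip
\emph{Step 1: integration by parts.} Integrate \eqref{eq:parts} for $\psi^{\le n}$ over $[0,T]$. Since $\psi_T=0$ and $\Z_0=\ew$,
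\begin{equation}\label{eq:finite}
-\psi_0^\ew=\int_0^T\langle D^{\theta_t}\psi_t^{\le n},\Z_t\rangle\,dt+\sigma\int_0^T\langle\psi_t^{\le n}\proj2,\Z_t\rangle\,dW_t .
\end{equation}
Let $n\to\infty$. The term in $\dot\psi$ converges by (c). Each $\langle\psi_t^{\le n}\proj w,\Z_t\rangle$ is a partial sum of the series for $\psi_t\proj w$, and is bounded in absolute value by $\|\psi_t\proj w\|_t$. By (b) and dominated convergence, almost surely, the other drift terms converge in $L^1(dt)$ and the $dW$ integrand converges in $L^2(dt)$. The latter implies that the It\^o integrals converge in probability \citep[Proposition 3.2.26]{KS}. Hence
\begin{equation}\label{eq:limit}
-\psi_0^\ew=\int_0^T\langle D^{\theta_t}\psi_t,\Z_t\rangle\,dt+\sigma\int_0^T\langle\psi_t\proj2,\Z_t\rangle\,dW_t .
\end{equation}

\emph{Step 2: the square.} Adding $u(\nu\psi_t\proj2+\psi_t\proj3)=u(\nu y_t-2\eta g_t)$ to \eqref{eq:riccati} gives, for all $u\in\R$,
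\[
D^u\psi_t=(\mu+\nu u)\,y_t-\eta u^2\ew-\frac{\lambda\sigma^2}2y_t\shsq+\eta\,(u\ew-g_t)\shsq .
\]
Set $Y_t=\langle y_t,\Z_t\rangle=X_t-\langle\xi_t\proj2,\Z_t\rangle$ and
\[
A=\int_0^T\Big((\mu+\nu\theta_t)Y_t-\eta\theta_t^2-\frac{\lambda\sigma^2}2Y_t^2\Big)dt .
\]
By (a) and \eqref{eq:square}, the first integral in \eqref{eq:limit} equals $A+\eta\int_0^T(\theta_t-\langle g_t,\Z_t\rangle)^2dt$. The second is integrable with mean zero by \eqref{eq:mart}. So $A^+$ is integrable and
\begin{equation}\label{eq:EA}
\E A=-\psi_0^\ew-\eta\,\E\int_0^T\big(\theta_t-\langle g_t,\Z_t\rangle\big)^2dt .
\end{equation}

\emph{Step 3: the criterion.} By \eqref{eq:parts} and \eqref{eq:xi}, $d\langle\xi_t,\Z_t\rangle=\langle\xi_t\proj2,\Z_t\rangle\,dP_t$, so $dR_t=Y_t\,dP_t-\eta\theta_t^2\,dt$. With $N=\sigma\int_0^TY_t\,dW_t$ and $Q=\sigma^2\int_0^TY_t^2\,dt=[R,R]_T$, this gives
\[
R_T-\frac\lambda2[R,R]_T=V_0-\xi_0^\ew+A+N .
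\]
In view of \eqref{eq:EA}, it remains to show that $\E(A+N)=\E A$. This is clear if $\E Q<\infty$. If $\E Q=\infty$, then $\sigma>0$, and Young's inequality gives $A\le K-\frac\lambda4Q$ with $K=\frac1{\lambda\sigma^2}\int_0^T(\mu+\nu\theta_t)^2dt$ integrable. The variable $N-\frac\lambda8Q$ has an integrable positive part, because the stochastic exponential $\exp\big(\frac\lambda4(N-\frac\lambda8Q)\big)$ has mean at most one. As $A+N\le K+(N-\frac\lambda8Q)-\frac\lambda8Q$, both $\E A$ and $\E(A+N)$ equal $-\infty$.
\end{proof}

\begin{rem}[Comparison of the assumptions]\label{rem:class}
Part (ii) is the theorem of \citet{AHM}, with the hypothesis $\psi\in\mathcal I'(\hat\Z^\theta)$ replaced by the three properties of that class in Definition~\ref{def:sum}. Properties (a) and (b) appear in their definition, and (c) is asserted through their It\^o formula (Theorem 3.4 there). Indeed, \eqref{eq:limit} is that formula for $\psi$ at time $T$. Under (a) and (b), all terms of \eqref{eq:finite} other than the one in $\dot\psi$ converge, so \eqref{eq:limit} holds if and only if (c) does. Theorem~\ref{thm:main} therefore applies whenever the original proof does.

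The printed definition of $\mathcal I'$ has no integrability condition on the time derivative. \citet[Remark 2.3]{BBRRT} noticed this omission in \citet{AGH} and added $\int_0^T\|\dot\ell_t\|_t\,dt<\infty$ to the class, which implies (c). Some such condition must be understood, since It\^o's formula fails otherwise. To see this, take a smooth $\chi:\R\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[T,\infty)$. Let $F_n(t)=\chi(2^n(T-t))$, let $\ell_t=0$ for $t\le T/2$, and for $t>T/2$ let
\[
\ell_t=\sum_{n\ge1}\frac{n!}{t^n}\big(F_n(t)-F_{n+1}(t)\big)\word1^{\otimes n}.
\]
Each $\ell_t$ and $\dot\ell_t$ is a finite tensor, and $\int_0^T\|\ell_t\proj1\|_t\,dt\le\sum_n2n2^{-n}<\infty$, so the printed conditions hold. Yet $\langle\ell_t,\Z_t\rangle=F_1(t)\to1$ as $t\uparrow T$, while $\ell_T=0$. We do not know whether (c) is automatic for solutions of \eqref{eq:riccati} that satisfy the printed conditions. It is automatic when $\psi$ is supported on a fixed finite set of words, as in both explicit examples of \citet{AHM}.
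\end{rem}

\end{document}
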